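# Cut and Compete: Near-Optimal Competitive Change Detection with Random Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Which changes can random partitions detect, and how much data do they need? Suppose independent observations in $\mathbb R^d$ switch from a law $P$ to a law $Q$. Let $w$ be the smallest window with which *some* detector, designed for this pair, catches the change under every increasing recalibration of the columns. We propose CnC (Cut and Compete), an ensemble of random partitions that knows nothing about $P$, $Q$ or $w$. For fixed $d$, CnC is (a) *general:* for every $P$ and $Q$, a window of $w^{e_d}$ times logarithmic factors suffices, where $e_d=\min\{1+3d/4,\,(2d+4)/3\}$, and the exponent drops to $5/4$ for one column without atoms; (b) *optimal:* no detector of any kind achieves smaller exponents; (c) *online:* its amortized time per tick is polylogarithmic in the window.

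## 1 Introduction

What can a change detector promise if it assumes nothing about the distributions? Hooi and Faloutsos [1] proposed BnB, which scores a change by how easily random partitions separate the points before it from the points after it. Their aim was to handle skewed, multimodal and mixed-type data without a model. They bounded the false positive rate, but did not determine which changes random partitions find, or whether another method could find them much sooner.

Standard power guarantees assume smooth densities, or measure the change in a chosen metric. Both depend on the scale in which each column is recorded, and for ordinal data or uncalibrated sensors that scale is arbitrary. We instead compare a detector with the best one that could have been built for the change that actually occurs.

**Informal Problem 1. (Competitive Change Detection)**

- ***Given*** *independent observations, with arbitrary unknown laws before and after a change;*
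- ***Detect*** *the change with as little extra data as possible, relative to a competitor who knows both laws up to the calibration of each column.*

Our contributions are:

1. **Algorithm:** CnC cuts the columns at randomly sampled data values. Its false positive guarantee holds for every law (Theorem 6.1).
2. **Competitiveness:** If any such competitor succeeds with window $w$ on $k$ columns, then CnC, scanning sets of up to $k$ columns, succeeds with window $w^{e_k}$ up to logarithms. For one atomless column, $w^{5/4}$ suffices up to logarithms (Theorem 6.2).
3. **Optimality:** None of these exponents can be improved (Theorem 7.1).

The optimal exponents are therefore:

| Columns | 1 | 2 | 3 | $k\ge4$ |
|---|---|---|---|---|
| Arbitrary laws | 7/4 | 5/2 | 13/4 | $(2k+4)/3$ |
| Atomless columns | 5/4 | 5/2 | 13/4 | $(2k+4)/3$ |

The results are theoretical, and we have not optimized constants or logarithms.

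## 2 Related Work

**Partition-Based Detection** BnB [1] builds on Isolation Forests [2]. QuantTree [3] places cuts at data quantiles to obtain distribution-free thresholds. Heller et al. [4] aggregate over partitions of the line to obtain consistent tests.

**Minimax Guarantees** Optimal rates are known for smooth densities [5], for kernel distances [6, 7], and for changes visible on a union of few intervals or boxes [8, 9]. Each fixes a class of changes in advance.

**Guarantees for a Fixed Pair** Hoeffding [10] described the most powerful rank test against a given pair. Recent sequential methods [11, 12] study optimal delays for fixed laws, as the false alarm level shrinks or the history grows. Our bounds hold at finite sample sizes, uniformly over all pairs.

**Competitive Testing** The closest work is by Acharya et al. [13, 14], from whom we take the competitive viewpoint. For *unordered* discrete data, and competitors invariant to relabeling symbols, they bound the exponent between $7/6$ and $3/2$. To our knowledge, no counterpart was known for ordered or continuous data.

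**Borrowed Tools** Our score is the statistic of Chan et al. [15]. The discrete Hellinger testing rate behind $e_k$, and its heavy/light hard instance, come from [16, 17]; we reprove the parts we need. Ramsey reductions to order-based tests appear in [8, 9]. The new steps are the reduction from ranks to a random grid, a converse embedding of grids into ranks, and the exponent $5/4$.

## 3 Problem Definition

| Symbol | Interpretation |
|---|---|
| $P,\ Q,\ M$ | Laws before and after the change, and $M=(P+Q)/2$ |
| $w,\ W$ | Windows of the competitor and of CnC |
| $d,\ s$ | Number of columns, and largest number examined jointly |
| $\alpha\le1/3$ | Error probability of CnC |

Observations are independent and lie in $\mathbb R^d$. Ordinal and categorical values are coded as numbers.

A *detector* with window $w$ is a measurable map $\Phi:(\mathbb R^d)^{2w}\to[0,1]$, giving the probability of an alarm. It is *valid* if $\mathbb E\Phi\le1/3$ whenever all $2w$ points are i.i.d. It *catches* $(P,Q)$ if $\mathbb E\Phi\ge2/3$ under $P^w\times Q^w$.

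**Definition 1. (Competitor's Window)** *A recalibration is a map $g(x)=(g_1(x_1),\dots,g_d(x_d))$ with each $g_j$ strictly increasing, not necessarily continuous. Let $w^*(P,Q)$ be the least window for which one valid detector catches $(gP,gQ)$ for every recalibration $g$.*

The competitor may depend on $P$ and $Q$ and use unlimited computation. Any valid rank-based detector that catches $(P,Q)$ qualifies.

**Problem 1. (Competitive Exponent)**

- ***Given*** *the dimension $d$;*
- ***Find*** *the least $e$ such that, for every $w$, one valid detector with window $w^{e+o(1)}$ catches all pairs with $w^*(P,Q)\le w$.*

A *labeled point* $(X,y)$ consists of a fair sign $y$, with $X\sim P$ if $y=-1$ and $X\sim Q$ if $y=1$. Thus $X\sim M$. The *rank pattern* of a sample records the order of its points, including ties, in each column. We write $c,C$ for positive constants that may change between lines and depend at most on $s$ (on $d$ in Sections 6.1 and 7).

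## 4 Illustrative Example

This section is informal. Split $[0,1]$ into $2K$ equal intervals. Let $P$ and $Q$ have densities $1\mp\varepsilon\sigma(x)$, where $\sigma$ is a balanced pattern of random signs on the intervals.

For $\varepsilon=1$, someone who knows both $\sigma$ and the calibration needs only a few points. Without knowing $\sigma$, about $\sqrt K$ are needed. So no competitive guarantee is possible if the competitor knows the calibration.

With only the ranks of $w$ points, a competitor knows each position to within about $w^{-1/2}$. This is enough when $K\approx\sqrt w$ and $\varepsilon\approx w^{-1/2}$. A detector that does not know $\sigma$ then needs $\sqrt K/\varepsilon^2\approx w^{5/4}$ points. We will show that this is the worst case for one atomless column.

With ties or a second column, part of the data can act as a *ruler* that locates the other points to within about $1/w$. This explains the larger exponents.

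## 5 Proposed CnC Algorithm

### 5.1 Random Grid

**Definition 2. (Random Grid)** *Take a set $S$ of columns and $m$ sample points, called pilots. In each column of $S$, the pilot values divide the line into singletons and open gaps. The grid consists of the products of these pieces, called cells.*

There are at most $(2m+1)^{|S|}$ cells. As in BnB, the cuts ignore which side of the change a point came from.

### 5.2 Change Score

**Definition 3. (Change Score)** *Take $N$ labeled points and a group of $K$ cells. Let $k_b$ be the number of points in cell $b$, and $Y_b$ the sum of their labels. The score of the group is*
$$Z=\sum_{b:\,k_b\ge1}\left(Y_b^2/k_b-1\right).$$

Given the counts, $Z$ is largest when the cells fully separate the labels. It also gives credit for partial separation.

Set $\Lambda=\ln(2d^sW^3/\alpha)$, $B=\lceil\Lambda^3\rceil$ and $N=\lfloor W/(2B)\rfloor$.

**Algorithm 1: CnC**

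*Input:* left and right windows of $W$ points each.

1. For each $i\le W$, draw a fair sign $y_i$. Keep the $i$th left point if $y_i=-1$, and the $i$th right point otherwise.
2. Form $B$ disjoint batches, each with $N$ pilots and $N$ scoring points.
3. For each batch, each nonempty set $S$ of at most $s$ columns, and each power of two $m\le N$, build the grid from the first $m$ pilots.
4. Score the whole grid. If $|S|=1$, also score every run of consecutive cells whose length is a power of two.
5. Raise an alarm if some group of $K$ cells has $Z>4\Lambda\sqrt{\min(K,N)}$.

### 5.3 Online Algorithm and Time Complexity

Divide the stream into blocks of $W$ ticks, and compare each block with the one two places earlier. Suppose a change has $2W$ stationary ticks on each side. Then one comparison has a pure $P$ block and a pure $Q$ block, and it takes place within $2W$ ticks of the change.

With sorting and prefix sums, the amortized time is $O(sd^s\log^2W)$ per tick. The memory is $O(dW)$ words.

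## 6 Theoretical Analysis

We use two standard inequalities [18]. Efron–Stein states that $\operatorname{Var}U\le\sum_i\mathbb E(U-U_i)^2$, where $U$ is a function of independent variables and $U_i$ does not depend on the $i$th. Paley–Zygmund states that $\Pr(U\ge\mathbb EU/2)\ge(\mathbb EU)^2/(4\mathbb EU^2)$ for $U\ge0$.

### 6.1 Interpretation of the Random Grid

We first show that the competitor gains nothing beyond ranks, and then that a random grid retains the information in the ranks.

**Lemma 6.1.** *Let $w=w^*(P,Q)<\infty$ and $n\ge C_0w$, where $C_0$ is an absolute constant. Draw $n$ labeled points, or a Poisson$(n)$ number of them. Replacing the labels by fresh fair signs changes the joint law of rank pattern and labels by at least $1/4$ in total variation.*

*Proof.* Let $\Phi$ be the competitor and fix $0<\varepsilon<1/2$. Let $\theta_z$, $z\in\mathbb N$, be independent and uniform on $(0,1/2)$. For a $2w\times d$ array of natural numbers, put $\tilde\Phi((z_{ij}))=\mathbb E\Phi((z_{ij}+\theta_{z_{ij}}))$.

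Apply the infinite Ramsey theorem once for each weak ordering of the entries, coloring by $\lfloor\tilde\Phi/\varepsilon\rfloor$. This gives an infinite $H\subset\mathbb N$ on which $\tilde\Phi$ is determined, up to $\varepsilon$, by that ordering.

Cut each axis into finitely many intervals, called bins, each a singleton or of $M$-mass at most $\varepsilon$. Assign the bins elements of $H$, increasing along each axis and from one axis to the next. If $x$ lies in a bin of axis $j$ assigned $z$, set
$$g_j(x)=z+\theta_z+\varepsilon/(1+e^{-x}).$$
This is a recalibration.

Under both $P^w\times Q^w$ and $M^{2w}$, no two distinct values share a bin, except with probability $O(dw^2\varepsilon)$. For such data, the last term of $g_j$ shifts at most $2wd$ independent uniform variables, each by at most $\varepsilon$. Hence $\mathbb E_\theta\Phi(g(\text{data}))$ is within $O(dw\varepsilon)$ of a $[0,1]$-valued function of the rank pattern.

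For every $g$, the mean of $\Phi\circ g$ differs by at least $1/3$ between the two laws. Letting $\varepsilon\to0$, their rank patterns are at distance at least $1/3$.

Finally, with probability at least $0.99$, each label occurs at least $w$ times in our sample. The first $w$ points of each label then have law $P^w\times Q^w$. After the labels are replaced, they have law $M^{2w}$. ∎

For a cell $b$, let $\beta_b=\mathbb E[y\mid X\in b]$. The *energy* of a grid is $\mathcal E=\sum_bM(b)\beta_b^2$. By Jensen's inequality, refining a grid cannot decrease its energy.

**Lemma 6.2.** *For $n\ge C_0w^*(P,Q)$, the grid on all $d$ columns with $n-1$ pilots satisfies*
$$\Pr\left(\mathcal E\ge\frac1{16n}\right)\ge\frac c{\ln n}.$$

*Proof.* Draw $n$ labeled points, with rank pattern $\mathcal R$. Let $b_i$ be the cell containing $X_i$ in the grid built from the other points. Those points and $b_i$ determine $\mathcal R$. Given $b_i$ and the other labeled points, $y_i$ has mean $\beta_{b_i}$.

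A sign with mean $\beta$ has entropy at least $\ln2-\beta^2$, and conditioning reduces entropy. So
$$n\ln2-H(y\mid\mathcal R)=\sum_i\big(\ln2-H(y_i\mid\mathcal R,y_{<i})\big)\le\sum_i\mathbb E\beta_{b_i}^2=n\,\mathbb E\mathcal E .$$
The left side is the Kullback–Leibler divergence between the laws in Lemma 6.1. Pinsker's inequality gives $\mathbb E\mathcal E\ge1/(8n)$.

Let $\mathcal E_i$ be the energy with pilot $i$ removed. In each column where its value is not shared with another pilot, its removal merges a singleton and two gaps. The loss $\mathcal E-\mathcal E_i$ is at most the energy of the affected cells. Each cell is affected by at most $2d$ pilots, so $\sum_i(\mathcal E-\mathcal E_i)\le2d\mathcal E$.

The loss is also at most the total marginal mass of the merged gaps, each of which contains just one pilot. Represent each column as a quantile function applied to uniform variables. With probability $1-n^{-3}$, every interval containing at most one pilot then has mass at most $C\ln n/n$. Efron–Stein gives
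$$\operatorname{Var}\mathcal E\le C\frac{\ln n}n\,\mathbb E\mathcal E+2dn^{-3}\le C\ln n\,(\mathbb E\mathcal E)^2 .$$
Now apply Paley–Zygmund. ∎

### 6.2 Bound on the False Positive Rate

**Theorem 6.1.** *If both windows are i.i.d. from the same law, CnC raises an alarm with probability at most $\alpha$.*

*Proof.* Given the retained points, the labels are independent fair signs. For a standard normal $G$ and $0<\lambda<1/2$,
$$\mathbb Ee^{\lambda Y_b^2/k_b}=\mathbb Ee^{\sqrt{2\lambda/k_b}\,GY_b}\le\mathbb Ee^{\lambda G^2}.$$
So the Chernoff bound for chi-squared variables [19] applies. With $q\le\min(K,N)$ occupied cells, it gives $\Pr(Z\ge2\sqrt{q\Lambda}+2\Lambda)\le e^{-\Lambda}$. At most $d^sBN(2N+1)^2\le2d^sW^3$ groups are scored, and a union bound finishes the proof. ∎

### 6.3 Bounds on the Window

**Theorem 6.2.** *Let $P,Q$ be any laws on $\mathbb R^d$. Let $P_S,Q_S$ be their marginals on some $k\le s$ columns, and let $w=w^*(P_S,Q_S)<\infty$. Under $P^W\times Q^W$, CnC raises an alarm with probability at least $1-\alpha$ if either*

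*(a) $W\ge C\Lambda^5w^{e_k}$; or*

*(b) $k=1$, the laws $P_S,Q_S$ have no atoms, and $W\ge C\Lambda^{10}w^{5/4}$.*

It suffices to show that one batch raises an alarm with probability at least $c/\Lambda$. The batches are independent, and $(1-c/\Lambda)^B\le e^{-\Lambda}\le\alpha$ once $W$ exceeds a constant.

**Lemma 6.3.** *Fix a group of $K$ cells, let $N\ge2$, and put $K'=\min(K,N)$. The group raises an alarm with probability at least $1/2$ if*
$$\sum_b\beta_b^2\min\{NM(b),\,N^2M(b)^2\}\ge C\Lambda\sqrt{K'}.\tag{6.1}$$

*Proof.* Given the counts, $Z$ has mean $D=\sum_b(k_b-1)_+\beta_b^2$. For the sum $Y$ of $k$ independent signs with mean $\beta$,
$$\operatorname{Var}Y^2=2k(k-1)(1-\beta^4)+4k(k-1)(k-2)\beta^2(1-\beta^2).$$
So the conditional variance of $Z$ is at most $2K'+4D$.

Removing a point from cell $b$ lowers $D$ by $\beta_b^2\mathbf 1\{k_b\ge2\}$, so Efron–Stein gives $\operatorname{Var}D\le2\mathbb ED$. Thus $\operatorname{Var}Z\le2K'+6\mathbb ED$.

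A binomial count with mean $\mu$ and at least two trials has $\mathbb E(k-1)_+\ge c\min(\mu,\mu^2)$. Hence (6.1) gives $\mathbb ED\ge100\Lambda\sqrt{K'}$, and Chebyshev's inequality applies. ∎

*Proof of Theorem 6.2(a).* Choose $n\ge C_0w$ of order $w$, with $n-1$ a power of two. By Lemma 6.2, with probability at least $c/\Lambda$, the grid on $S$ with $n-1$ pilots has $\mathcal E\ge1/(16n)$. It has $K\le(2n)^k$ cells.

Either the cells with $NM(b)\ge1$ carry half the energy, or the others do. In the second case, Cauchy–Schwarz gives $\sum M(b)^2\beta_b^2\ge\mathcal E^2/(4K)$ over those cells. So the left side of (6.1) is at least $\frac14\min(N\mathcal E,N^2\mathcal E^2/K)$.

Thus (6.1) holds when $N\mathcal E\ge C\Lambda K^{1/2}K'^{1/4}$. Since $K'\le K$, this follows from $N\ge C\Lambda n^{1+3k/4}$. Since $K'\le N$, it also follows from $N\ge C\Lambda^{4/3}n^{(2k+4)/3}$. The hypothesis gives one of the two. ∎

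### 6.4 One Atomless Column

Lemma 6.2 reveals the exact positions of all other points, which is too generous for part (b). We now use the uncertainty that ranks leave in those positions.

Choose $n=2^L-1$ of order $C_1w$, where $C_1$ is a large absolute constant. After a quantile transform, $M$ is uniform on $[0,n]$. Put
$$f(u)=\mathbb E[y\mid X=u],\qquad F(u)=\int_0^uf,\qquad A_h\varphi(u)=\frac1h\int_u^{u+h}\varphi .$$
Let $a=n^{-1/4}L^{-6}$, and define the strongest local signal
$$\Gamma=\sup\ \sqrt{h/|I|}\int_I(A_hf)^2 .$$
The supremum is over $a\le h\le\sqrt n$ and intervals $I$ with $|I|\ge h$ and $I+[0,h]\subset[0,n]$.

By Cauchy–Schwarz, the averages of $F$ over adjacent intervals of common length $h\in[a,\sqrt n]$ differ by at most $\sqrt{h\Gamma}$. Halve an interval $[u,u']\subset[0,n]$ repeatedly toward each endpoint, until the length falls below $2a$. Summing these bounds, and using $|f|\le1$ for the last step, gives
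$$|F(u')-F(u)|^2\le C\max(\Gamma,a)\,|u'-u|\qquad\text{for }|u'-u|\le2\sqrt n.\tag{6.2}$$

**Lemma 6.4.** *Suppose $\Gamma\le a$ and $n$ is large. Read the labels of a Poisson$(n)$ sample from left to right. This word is within total variation $CL^{-1/4}$ of a word of fair signs of Poisson$(n)$ length, where $C$ is absolute.*

We prove this in Section 6.5.

*Proof of Theorem 6.2(b).* The rank pattern and labels are obtained from the word by indexing its letters at random. For large $C_1$, Lemmas 6.1 and 6.4 therefore force $\Gamma>a$. Choose $I,h$ attaining at least $\Gamma/2$.

Cover $I$ by $\lceil|I|/h\rceil$ subintervals of length $h$, with only the last overlapping another. Extend each to the right to form a block $J$ of length $2h$. The integral of $(A_hf)^2$ over the left half of $J$ is at most $4\operatorname{Var}_J(F)/h$, where the variance is for a uniform point of $J$. The blocks split into three families of disjoint blocks, so one family has
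$$V:=\sum_J\operatorname{Var}_J(F)/h\ge c\,\Gamma\sqrt{|I|/h}.$$

Take the power of two $m$ with $n/h\le m<2n/h$. Then $m\le2n/a\le N$. Each block contains exactly two of the first $m$ pilots with probability at least $c$.

Let $\xi$ be the sum of $(F(u')-F(u))^2/(2h)$ over the blocks of the family that contain exactly two pilots $u,u'$. Then $\mathbb E\xi\ge cV$, and each term is at most $C\Gamma$ by (6.2). Removing a pilot changes $\xi$ only if its block contains two or three pilots. Efron–Stein therefore gives $\operatorname{Var}\xi\le C\Gamma V\le CV^2$.

By Paley–Zygmund and Markov's inequality, with probability at least $c$ we have both $\xi\ge cV$ and at most $C|I|/h$ pilots in $I+[0,h]$. All the cells $(u,u')$ then lie in one scored group with $K\le C|I|/h$.

Put $\rho=N/n$. The hypothesis gives $\rho a\ge C\Lambda$, with $C$ as large as we wish. The cell $(u,u')$ contributes to the left side of (6.1) the amount
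$$(F(u')-F(u))^2\min\left\{\frac\rho{u'-u},\,\rho^2\right\}\ge\rho\,\frac{(F(u')-F(u))^2}{2h}.$$
The total is at least $\rho\xi\ge c\rho a\sqrt K$, so Lemma 6.3 applies. ∎

### 6.5 Proof of Lemma 6.4

We expand the law of the word in products of labels. The coefficients are iterates of one operator, which we show is a contraction.

**Step 1: Localize.** The positions form a unit-rate Poisson process on $[0,n]$. Split this interval into consecutive pieces of lengths $2^{L-1},\dots,2,1$. Starting from zero bias, switch on $f$ one piece at a time, from left to right.

At each step, the word to the left of the new piece has an unchanged law and is independent of the rest. So it suffices to prove a bound of $CL^{-5/4}$ when the process lives on $[0,2t-1]$ and $f$ is truncated to $[0,t]$, where $1\le t\le n$.

Write $\tau=\sqrt t$. For a Hilbert-space-valued function $\varphi$ on $[0,\infty)$, let $|\varphi|_\ell$ be the supremum of its $L^2$ norms over intervals of length $\ell$. The truncated $f$ satisfies
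$$|A_hf(u)|\le C\sqrt{a/h}\quad(h\le\tau),\qquad |A_hf|_\ell\le C\sqrt a\,(1+\ell/h)^{1/4}\quad(a\le h\le\tau).\tag{6.3}$$
The first bound is (6.2). The second follows from $\Gamma\le a$, using the first near the truncation points and on intervals shorter than $h$.

The identity $hA_h\varphi(u)=(h+a)A_{h+a}\varphi(u)-aA_a\varphi(u+h)$ also gives, for any $\varphi$,
$$h\,|A_h\varphi|_\ell\le3a\sup_{a\le h'\le2a}|A_{h'}\varphi|_\ell\qquad(h<a).\tag{6.4}$$

**Step 2: Define the operator.** Let $\gamma_k$ be the density of the $k$th arrival time $T_k$, and put $G_k\varphi(x)=\int_0^\infty\gamma_k(u)\varphi(x+u)\,du$. Then $G_jG_k=G_{j+k}$. With $k_*=4Lt$, define
$$\mathcal Tv=\big(G_k(fv)\big)_{1\le k\le k_*},$$
which takes values in a Hilbert direct sum. Let $[v]$ be the least number such that, for all $x,h\ge0$,
$$\|v(x)\|\le[v],\qquad\|v(x+h)-v(x)\|\le[v]\min\{4h,(h/\tau)^{1/4}\}.$$
We claim that, with $\eta=CL^{-7/4}$,
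$$\sup_x\|\mathcal Tv(x)\|\le\eta[v],\qquad[\mathcal Tv]\le\tfrac12[v].\tag{6.5}$$
In Steps 3–5, assume $[v]\le1$ and write $\varphi=fv$.

**Step 3: Multiply by $v$.** We use dyadic Riemann sums, as in Young's integral [20]. Let $a\le h\le\tau$, $1\le\ell\le k_*$ and $h_i=2^{-i}h$. The sums
$$2^{-i}\sum_{0\le q<2^i}v(u+qh_i)\,A_{h_i}f(u+qh_i)$$
converge uniformly to $A_h\varphi(u)$. The $i$th sum minus the previous one equals
$$2^{-i}\sum_{q\text{ odd}}\big(v(u+qh_i)-v(u+(q-1)h_i)\big)A_{h_i}f(u+qh_i).$$
Therefore
$$|A_h\varphi|_\ell\le|A_hf|_\ell+\sum_{i\ge1}\min\{4h_i,(h_i/\tau)^{1/4}\}\,|A_{h_i}f|_\ell .$$

Each term of this series is at most $C\sqrt a(1+\ell/\tau)^{1/4}$. For $h_i\ge a$, this follows from (6.3). For $h_i<a$, it follows from (6.3), (6.4) and $a^3\le1/\tau$. Since $|f|\le1$, the terms with $h_i<n^{-3}$ total at most $8n^{-3}\sqrt\ell\le\sqrt a$. There are $O(L)$ other terms, so
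$$|A_h\varphi|_\ell\le CL\sqrt a\,(1+\ell/h)^{1/4}.$$

For $h<a$, apply (6.4). For $h>\tau$, write $A_h$ as an average of translates of some $A_{h'}$ with $\tau/2\le h'\le\tau$. Altogether, for every $h>0$,
$$|A_h\varphi|_\ell\le CL\sqrt a\left(1+(\ell/\tau)^{1/4}+(\ell/h)^{1/4}+\ell^{1/4}/h\right).\tag{6.6}$$

**Step 4: Bound the coordinates $k\ge3$.** The density $\gamma_r$ is unimodal, so it is a mixture of uniform densities on its upper level sets. Their random length $h$ satisfies $\mathbb E(1/h)=\max\gamma_r\le r^{-1/2}$. For $r\le k_*$, inequality (6.6) and Jensen's inequality give
$$|G_r\varphi|_r\le\zeta r^{1/8},\qquad\text{where }\zeta=CL^{9/8}\sqrt a .$$
Since $\sum_{j\le2r}\gamma_j(u)=\Pr(T_{2r}>u)$, a second use of Jensen's inequality gives
$$\sum_{r<k\le3r}\|G_k\varphi(x)\|^2\le\mathbb E\int_0^{T_{2r}}\|G_r\varphi(x+u)\|^2du\le\mathbb E\left(1+\frac{T_{2r}}r\right)|G_r\varphi|_r^2\le3\zeta^2r^{1/4}.$$

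Applying $G_r$ to this vector produces the block $(G_k\varphi)_{2r<k\le4r}$. Translating $\gamma_r$ by $h$ changes it by at most $2\min(1,h/\sqrt r)$ in $L^1$. So the block has norm at most $C\zeta r^{1/8}$, and increments at most $C\zeta r^{1/8}\min(1,h/\sqrt r)$.

Now sum over powers of two $r\le k_*$. Together, the coordinates $k\ge3$ have norm at most $C\zeta k_*^{1/8}$, and increments at most $C\zeta\min(h,h^{1/4})$.

**Step 5: Bound the coordinates $k=1,2$.** For $h\le1$, integration by parts, (6.3) and $\|\varphi\|\le1$ give
$$\Big\|\int_x^{x+h}\varphi\Big\|\le\min(h,C\sqrt{ah}).$$
As $G_1\varphi(x)=\int_0^\infty e^{-u}\big(\int_x^{x+u}\varphi\big)du$, both coordinates have norm at most $C\sqrt a$. Their derivatives are $G_1\varphi-\varphi$ and $G_2\varphi-G_1\varphi$. So for $h\le1$, their joint increment is at most $\min(h,C\sqrt{ah})+C\sqrt a\,h$.

We have $\zeta\tau^{1/4}\le\zeta k_*^{1/8}\le CL^{5/4}\sqrt a\,n^{1/8}=CL^{-7/4}$. Steps 4 and 5 thus show that $\mathcal Tv$ has norm at most $\eta$, and increments at most
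$$\min\{(1+\eta)h,\ \eta(h/\tau)^{1/4}\}.$$
This proves (6.5) for large $n$.

**Step 6: Sum the coefficients.** Let $p(u)\in\ell^2$ be the vector of Poisson$(u)$ probabilities. Put $v_0(x)=p(2t-1-\min(x,t))$. Parseval's identity, applied to the characteristic function $e^{u(e^{i\theta}-1)}$, gives
$$\|p(u)\|\le C(1+u)^{-1/4},\qquad\|p'(u)\|\le C(1+u)^{-3/4}.$$
Hence $[v_0]\le Ct^{-1/4}$.

For a nonempty set $U=\{i_1<\dots<i_j\}\subset\{1,\dots,k\}$, let
$$\hat c_{k,U}=\mathbb E\Big[\mathbf 1\{\text{the word has length }k\}\prod_{i\in U}y_i\Big],$$
where $y_i$ is now the $i$th letter. Suppose $k\le k_*$, and condition on the arrival times indexed by $U$. This identifies $\hat c_{k,U}$ with the coordinate $(i_1,\,i_2-i_1,\dots,i_j-i_{j-1},\,k-i_j)$ of $\mathcal T^jv_0(0)$. By (6.5),
$$\sum_{k\le k_*}\sum_{U\ne\emptyset}\hat c_{k,U}^2\le\sum_{j\ge1}\eta^24^{1-j}[v_0]^2\le C\eta^2/\tau .$$

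By Parseval's identity on $\{\pm1\}^k$, words of length $k$ contribute at most $(\sum_U\hat c_{k,U}^2)^{1/2}$ to the total variation. Except with probability $L^{-2}$, the length is within $L\sqrt{2t}$ of $2t-1$. There are $O(L\tau)$ such lengths, all at most $k_*$. By Cauchy–Schwarz, the distance is at most $C\eta\sqrt L+L^{-2}\le CL^{-5/4}$, as Step 1 required. ∎

## 7 Optimality

Could another method do better, perhaps by using the raw values? Up to logarithms, it cannot.

**Theorem 7.1.** *Fix $d$ and let $w$ be large. Every valid detector with window $W$ fails to catch some pair with $w^*(P,Q)\le w$ in each of these cases:*

*(a) $W\le c\,(w/\ln w)^{e_d}$. For $d\ge2$, the pair can be taken to have densities.*

*(b) $d=1$ and $W\le c\,w^{5/4}$. The pair can be taken to have densities.*

In both proofs, the competitor forms $w$ labeled points as in Algorithm 1. It uses only their ranks and labels, so recalibration does not affect it.

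### 7.1 Proof of (b)

Let $K=\lfloor c_1\sqrt w\rfloor$ for a small constant $c_1$. Divide $[0,1]$ into $K$ equal intervals, and draw independent fair signs $\sigma_j$. Let $\sigma(x)$ equal $\sigma_j$ on the left half of interval $j$, and $-\sigma_j$ on its right half. Give $P$ and $Q$ the densities $1-\sigma/K$ and $1+\sigma/K$.

**The competitor.** Sort the points, breaking ties at random. Raise an alarm if $\sum_iy_{(i)}\sigma(i/w)\ge2\sqrt w$. Without a change, this has probability at most $1/4$ by Chebyshev's inequality.

With the change, the Dvoretzky–Kiefer–Wolfowitz inequality [21] gives $\max_i|X_{(i)}-i/w|\le2/\sqrt w$ with probability at least $0.99$. For small $c_1$, this implies $\sigma(X_{(i)})=\sigma(i/w)$ for at least $3w/4$ indices. Given the positions, the sum then has mean at least $w/(2K)$ and variance at most $w$. Hence $w^*(P,Q)\le w$.

**Any fixed detector.** Compare the average of $P^W\times Q^W$ over the signs with $2W$ uniform points. As in Paninski's argument [22], with an independent copy $\sigma'$ of the signs,
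$$1+\chi^2=\mathbb E\Big(1+K^{-3}\sum_j\sigma_j\sigma_j'\Big)^{2W}\le e^{2W^2/K^5}.$$
For $W\le cK^{5/2}$, the total variation is below $1/3$. So no valid detector catches all these pairs. ∎

### 7.2 Proof of (a)

Put $m=\lfloor c_1w/\ln w\rfloor$ and $K=m^d$. A detector can ignore points, so we may assume $W=\lfloor c_2m^{e_d}\rfloor$ for a small constant $c_2$. We construct two finite measures and normalize them to obtain $P$ and $Q$.

**Data cells.** These are the $K$ boxes $\prod_i(2j_i-1,2j_i)$ with $1\le j_i\le m$, each carrying uniformly spread weight. Each is independently *heavy* with probability $\pi=\min(1/2,W/K)$, and otherwise *light*.

- A heavy cell has weight $1/W$ in both measures.
- Without a change, a light cell has weight $1/(mK)$ in both measures.
- With a change, a light cell has weight $2/(mK)$ in one measure, chosen by a fair coin, and zero in the other.

**The ruler.** Both measures also contain equally weighted *marks*, of total weight one.

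- For $d=1$, mark $j\in\{0,\dots,m\}$ is an atom at $2j+\frac12$.
- For $d\ge2$, each axis $i$ has marks $j=0,\dots,m$, each uniform on a box with $x_i\in(2j,2j+1)$. All other coordinates lie in the *low zone* $(-1,0)$ if $j$ is even, and in the *high zone* $(2m+1,2m+2)$ if $j$ is odd.

With probability at least $0.9$, both total weights are at most $23$ and at least $K/4$ cells are light. Call such a changed pair *good*.

**The competitor.** Fix a good pair. For small $c_1$, the events below hold together with probability tending to one.

If $d=1$, every mark is sampled at least twice. The repeated values are then exactly the marks, and they identify the cell of every other point.

If $d\ge2$, each zone on each axis has $M$-mass at least $2\kappa$, for a constant $\kappa>0$. In each column, the $\lfloor\kappa w\rfloor$ smallest values all lie in the low zone, and include every sampled value in $(-1,-1+\kappa/2)$. The symmetric statement holds for the largest values.

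Call a point an *even witness* for axis $i$ if it is among these smallest values in every other column. Define *odd witnesses* using the largest values. A witness necessarily comes from a mark of axis $i$ with the stated parity. Every mark supplies a witness, because the relevant corner of its box has mass at least $c/m$.

Sorted along axis $i$, the witnesses form $m+1$ runs of alternating parity, one per mark. A point lies in data cell $(j_1,\dots,j_d)$ exactly when, on every axis $i$, it falls between runs $j_i-1$ and $j_i$. So the ranks again identify all data cells.

The competitor raises an alarm if at least two points are decoded into light cells, and all such points have the labels their cells prescribe. Decoding ignores the labels, so the false positive probability is at most $1/4$ under every law. The light cells have $M$-mass at least $c/m$, so a good pair is caught. Hence good pairs have $w^*\le w$.

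**Any fixed detector.** Observe Poisson processes whose intensities are $2W$ times the two unnormalized measures. With probability tending to one, each supplies $W$ i.i.d. points from its normalized law. Only the counts in the data cells distinguish change from no change, and these are independent across cells.

Put $\lambda=2W/(mK)\le1$. Consider the probability that one cell has counts $(i,j)$ in the two windows. Heavy cells alone make this at least $\pi e^{-4}2^{i+j}/(i!\,j!)$. Its values with and without a change agree when $i+j\le1$, and otherwise differ by at most $(2\lambda)^{i+j}/(i!\,j!)$. So each cell has
$$\chi^2\le\frac{e^4}\pi\sum_{i+j\ge2}\frac{(2\lambda^2)^{i+j}}{i!\,j!}\le\frac{C\lambda^4}\pi .$$
The total Kullback–Leibler divergence is therefore at most
$$\frac{CK\lambda^4}\pi\le C\left(\frac{W^4}{m^{3d+4}}+\frac{W^3}{m^{2d+4}}\right)\le C(c_2^4+c_2^3).$$

For small $c_2$, a valid detector thus has average alarm probability below $1/2$ over the changed pairs. Catching every good pair would make this average at least $0.9\cdot\frac23=0.6$. ∎

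## 8 Conclusion

For independent observations in fixed dimension, we determined the cost of knowing nothing about a change, relative to knowing everything except the calibration of the columns.

1. **Algorithm:** CnC scores random grids, runs online, and controls false positives under every law.
2. **Competitiveness:** Up to logarithms, it needs window $w^{e_d}$ whenever such a competitor needs $w$, and $w^{5/4}$ for one atomless column.
3. **Optimality:** No detector achieves smaller exponents, so random partitions solve Problem 1.
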